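# THE COST OF EXTRACTING RULES FROM LAYERED DIFFERENTIABLE LOGIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies how large a symbolic rule must be to match a layered network of logic perceptrons (LPs) in Differentiable Logic Programming (DLP). Fix a negation-free grammar of arity $r$, exponents $\alpha\ge\beta>0$, and data with $n$ entities. We show that every layered network with $N$ LPs can be converted into a network with one-hot attention and at most $Nn^r$ LPs, whose loss on that data is no larger. We then prove two lower bounds. For each $r\ge2$ and $C\log n\le N\le n$, the bound is optimal up to a constant factor for a grammar with conjunction and one quantifier per production, even if only one attention vector is not one-hot. For chain rules over two predicates and $C\log^2n\le N\le n^{\log n}$, a network with $N$ LPs can be perfect while every one-hot chain network with fewer than $Nn^{2-o(1)}$ LPs is no better than chance.

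## 1 INTRODUCTION

Differentiable rule learners replace a discrete search for logic rules with the optimization of attention weights. Their output is a rule only after these weights have been made discrete, so it is important to know what this last step costs.

*Differentiable Logic Programming for Probabilistic Reasoning*, which we call the DLP paper, identifies a case where the step is free. Its Theorem 4.4 states that, under conditions on exponents and negation, the local minima of its loss on a tree-structured network (LP-tree) have one-hot attention. Its Proposition 4.3, however, bounds the size of the trees only exponentially. The compact alternative, the LP-layer, lets each LP reuse all earlier ones. The theorem does not cover LP-layers, and their sparsity is supported by experiments.

We ask what the best guarantee for LP-layers is. Once an LP is reused, a one-hot network of the same size may be unable to match the loss. We therefore allow the extracted network to be larger and determine how much larger it must be. For $N$ LPs, $n$ entities and negation-free grammars, we obtain three results.

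- **Extraction.** With arity $r$ and exponents $\alpha\ge\beta>0$, $Nn^r$ one-hot LPs always suffice to match the loss on the given data (Theorem 4.2).
- **Optimality.** For each $r\ge2$ and $C\log n\le N\le n$, there is a network that takes $\Omega(Nn^r)$ one-hot LPs to match, in any grammar of arity $r$ with one quantifier per production (Theorem 4.3).
- **Chain rules.** The DLP paper uses the chain grammar for knowledge graph completion. For this grammar, the worst-case cost is $Nn^{2-o(1)}$ when $C\log^2n\le N\le n^{\log n}$ (Theorem 4.4).

The lower bounds are unconditional. They show that no small rule of the stated kind exists, so they apply to any regularizer, optimizer or rounding method that outputs such rules.

## 2 RELATED WORK

Neural-LP (Yang et al. (2017)) and DRUM (Sadeghian et al. (2019)) learn soft combinations of chain rules. Tena Cucala et al. (2022) and Wang et al. (2024) study when rules extracted from such models are sound and complete for their predictions. We ask for only one rule with no larger loss on one dataset. This is a weak requirement, and our lower bounds hold although the rule need not resemble the network.

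Our upper bound has two classical sources. The triple construction (Bar-Hillel et al. (1961)) copies each nonterminal of a grammar once for each pair of automaton states. Chistikov et al. (2022) use this idea to obtain compressed witnesses of quadratic size for context-free reachability. To preserve a numerical loss as well, we apply Carathéodory's theorem after every layer, as in the recombination method of Litterer & Lyons (2012).

The closest lower bounds concern length or depth. For a recursive grammar, shortest witnesses can have length $\exp\Theta(n^2/\log n)$ (Pierre (1992)), which forces compressed size $\Omega(n^2/\log n)$. Berkholz (2014) proves optimal lower bounds on the depth of local consistency refutations. Neither kind of bound gives our separation: the rules mixed by a network with $N$ LPs have depth at most $N$, and its chain rules have length at most $2^N$. Size lower bounds for queries that fit examples are also known (ten Cate et al. (2023)). Our examples must in addition be fitted by a small soft network.

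Our proofs borrow several tools. Theorem 4.3 uses a strategy for the existential pebble game of Kolaitis & Vardi (1995). Theorem 4.4 uses the sets of Behrend (1946) to force unique midpoints, an idea of Ruzsa & Szemerédi (1978). It also uses automata that guess an error (Meyer & Stockmeyer (1972)) and the substring count of Charikar et al. (2005).

## 3 PRELIMINARY

### 3.1 LOGIC PERCEPTRONS

The data consist of $n$ entities, background facts, and nonempty sets $\mathcal S_P,\mathcal S_N$ of positive and negative instances. Logarithms are to base 2.

A *grammar* is a finite list of productions, built from *slots* by $\wedge,\vee,\exists$. A slot stands for a predicate or a previously built classifier. All our grammars are negation-free. A grammar has *arity $r$* if its predicates and classifiers have at most $r$ arguments.

**LP-layers** An LP-layer is a sequence of LPs $\psi_1,\dots,\psi_N$ with output $\psi=\psi_N$. An attention vector $\mathbf w$ is a probability vector over options $F_i$, and evaluates to $\sum_iw_i^\alpha F_i$. Each LP attends over the productions. A conjunction is evaluated as a product, an existential quantifier as a sum over entities, and a disjunction by attention. Each slot has its own attention vector over the predicates and earlier LPs of the appropriate arity.

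**Symbolic networks** An LP-layer is *symbolic* if all its attention vectors are one-hot. Its value then does not depend on $\alpha$. Each LP is positive exactly where the conjunctive classifier given by the selected options holds, and we identify the LP with this classifier when discussing truth.

**Two kinds of grammar** A grammar has *one quantifier per production* if no production quantifies more than one variable. Each symbolic LP is then equivalent to

$$\varphi(\mathbf x):=\exists z:\ \textstyle\bigwedge_j\varphi_j(\mathbf y_j),\tag{1}$$

where each $\varphi_j$ is a predicate or an earlier LP, and $\mathbf y_j$ consists of variables among $\mathbf x,z$.

The *chain grammar* is $\varphi(x,y):=\exists z:\varphi(x,z)\wedge\varphi(z,y)$, Eq. 38 of the DLP paper. As in that paper, inverse predicates are available. A symbolic chain network spells a word of predicates of length at least two, and counts the walks labelled by this word.

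### 3.2 PROBLEM STATEMENT

For $\alpha\ge\beta>0$, the DLP loss is

$$\mathcal L(\psi)=-\log\mathbb E_{\mathbf x\in\mathcal S_P}[\psi(\mathbf x;\alpha)]+\log\mathbb E_{\mathbf x\in\mathcal S_N}[\psi(\mathbf x;\beta)].\tag{2}$$

It is $+\infty$ if the first mean is zero, and $-\infty$ if only the second is zero. A network is *perfect* if it is positive on $\mathcal S_P$ and zero on $\mathcal S_N$. A perfect network is a global minimizer of (2).

The problem is to find, given data and an LP-layer, a symbolic LP-layer with no larger loss and as few LPs as possible.

## 4 RULE EXTRACTION

### 4.1 OVERVIEW

We begin with a chain version of an example from Appendix C of the DLP paper.

**Example 4.1** (A reused choice). *Let $\psi_1$ attend equally to $P_0$ and $P_1$, and let $\psi_2(x,y)=\sum_z\psi_1(x,z)\psi_1(z,y)$. Suppose that the positive pair is joined only by a path labelled $P_0P_1$, and that the negative pair is not joined. Then $\psi_2$ is perfect, but either one-hot choice for $\psi_1$ loses the positive instance. Two copies of $\psi_1$ repair this.*

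Making a copy for every use can multiply the size at each layer. We show that $n^r$ copies per LP are enough, and then construct data on which essentially this many are needed.

### 4.2 UPPER BOUND

**Theorem 4.2** (Extraction). *Fix a negation-free grammar of arity $r$ and $\alpha\ge\beta>0$. For any data with $n$ entities and any LP-layer $\psi$ with $N$ LPs, there is a symbolic LP-layer $\varphi$ in the same grammar with at most $Nn^r$ LPs and $\mathcal L(\varphi)\le\mathcal L(\psi)$. Given the numbers $w_i^\beta$, it can be found with polynomially many arithmetic operations and comparisons.*

The theorem applies at every parameter value, so training need not have converged. The proof is in Appendix A.

### 4.3 MATCHING LOWER BOUND

For $\mathbf x=(x_1,\dots,x_r)$, consider the grammar

$$\begin{aligned}\varphi(x,y)&:=P(x,y),\\ \varphi(\mathbf x)&:=\varphi(\mathbf x)\wedge\varphi(\mathbf x)\ \mid\ \exists z:\varphi(x_1,z)\wedge\varphi(x_2,\dots,x_r,z)\wedge\varphi(x_2,\dots,x_r,z).\end{aligned}\tag{3}$$

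**Theorem 4.3** (Optimality). *For each $r\ge2$ there are $c,C>0$ such that the following holds for all large $n$ and $C\log n\le N\le n$. There are data with $n$ entities, six predicates, one positive instance and one negative instance, such that:*

*(1) Some LP-layer in grammar (3) with $N$ LPs is perfect. All its attention vectors are one-hot except one, which has two nonzero entries.*

*(2) In any negation-free grammar of arity $r$ with one quantifier per production, every perfect symbolic LP-layer has at least $cNn^r$ LPs.*

On these data only perfect networks have loss $-\infty$. Hence the bound in Theorem 4.2 cannot be improved in general by more than a constant factor.

The two nonzero weights are arbitrary. They can be $0.999$ and $0.001$, in which case the network passes the convergence test in Appendix G.1 of the DLP paper. The proof is in Appendix B.

### 4.4 CHAIN RULES

Chain rules can be re-bracketed freely, which gives them more opportunities to share subrules. The cost is nevertheless almost the same.

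**Theorem 4.4** (Chain rules). *There is a constant $C$ such that the following holds for all large $n$ and $C\log^2n\le N\le n^{\log n}$. There is a knowledge graph with $n$ entities, two binary predicates and their inverses, one positive instance and one negative instance, such that:*

*(1) Some chain LP-layer with $N$ LPs is perfect. Each of its attention vectors has at most two nonzero entries.*

*(2) Every symbolic chain LP-layer with fewer than $Nn^2\,2^{-C\sqrt{\log n}}$ LPs has $\mathcal L\ge0$, and has the same truth value on the two instances.*

Thus any predictor based on the truth values of such rules has error $1/2$, however many rules it uses. This includes predictors of the form used in Proposition 4.2 of the DLP paper.

The proof is in Appendix C, and Appendix D gives a variant with finite loss. The construction also shows that the $O(Nn^2)$ bound from the triple construction is nearly optimal, even for producing a single word.

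**Corollary 4.5** (Compressed witnesses). *In the range of Theorem 4.4, there are an acyclic context-free grammar of size $O(N)$ and a deterministic automaton with at most $n$ states, over a binary alphabet, whose languages share exactly one word. Every straight-line program for this word has size at least $Nn^2\,2^{-O(\sqrt{\log n})}$.*

## 5 CONCLUSION

A negation-free LP-layer can be made symbolic without increasing its loss, at the price of one copy of each LP per tuple of entities. In the stated ranges of $N$, this price is necessary up to a constant factor for grammar (3), and up to $n^{o(1)}$ for chain rules. It remains open whether that $n^{o(1)}$ factor can be removed. The exact cost for the grammar in Eq. 1 of the DLP paper is also open: our upper bound covers it, but our lower bounds do not.

## REFERENCES

*Differentiable Logic Programming for Probabilistic Reasoning.* Manuscript (the DLP paper).

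Y. Bar-Hillel, M. Perles, E. Shamir. On formal properties of simple phrase structure grammars. *Z. Phonetik, Sprachwissenschaft und Kommunikationsforschung*, 1961.

F. Behrend. On sets of integers which contain no three terms in arithmetical progression. *PNAS*, 1946.

C. Berkholz. The propagation depth of local consistency. *CP*, 2014. arXiv:1406.4679.

M. Charikar et al. The smallest grammar problem. *IEEE Trans. Information Theory*, 2005.

D. Chistikov, R. Majumdar, P. Schepper. Subcubic certificates for CFL reachability. *POPL*, 2022. arXiv:2102.13095.

P. Kolaitis, M. Vardi. On the expressive power of Datalog: tools and a case study. *JCSS*, 1995.

C. Litterer, T. Lyons. High order recombination and an application to cubature on Wiener space. *Ann. Applied Probability*, 2012.

A. Meyer, L. Stockmeyer. The equivalence problem for regular expressions with squaring requires exponential space. *SWAT*, 1972.

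L. Pierre. Rational indexes of generators of the cone of context-free languages. *Theoretical Computer Science*, 1992.

I. Ruzsa, E. Szemerédi. Triple systems with no six points carrying three triangles. *Combinatorics (Keszthely)*, 1978.

A. Sadeghian, M. Armandpour, P. Ding, D. Z. Wang. DRUM: End-to-end differentiable rule mining on knowledge graphs. *NeurIPS*, 2019.

B. ten Cate, V. Dalmau, M. Funk, C. Lutz. Extremal fitting problems for conjunctive queries. *PODS*, 2023.

D. Tena Cucala, B. Cuenca Grau, B. Motik. Faithful approaches to rule learning. *KR*, 2022.

X. Wang, D. Tena Cucala, B. Cuenca Grau, I. Horrocks. Faithful rule extraction for differentiable rule learning models. *ICLR*, 2024.

F. Yang, Z. Yang, W. Cohen. Differentiable learning of logical rules for knowledge base reasoning. *NeurIPS*, 2017.

## A PROOF OF THEOREM 4.2

Regard the values of an LP on the data as a vector of dimension at most $n^r$. For $l=1,\dots,N$, we construct at most $n^r$ symbolic *copies* $\varphi_{l,j}$ such that, on the data,

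$$\psi_l(\cdot\,;\beta)=\textstyle\sum_j\lambda_{l,j}\,\varphi_{l,j},\qquad\lambda_{l,j}>0.\tag{4}$$

Each copy is a single LP whose slots select predicates or copies of earlier LPs.

Substitute (4) for the earlier LPs in every slot of $\psi_l$, and expand. Products distribute over sums, and summation over an entity is linear. Hence $\psi_l(\cdot\,;\beta)$ is a nonnegative combination of terms, each obtained by selecting a production, one side of each disjunction, and a predicate or earlier copy in each slot. Each term is one symbolic LP. There are polynomially many terms because the grammar is fixed.

If more than $n^r$ terms have positive coefficients, their vectors are linearly dependent. Subtract a multiple of a dependence from the coefficients, chosen so that all stay nonnegative and one becomes zero. Repeating this step gives (4). This is the usual proof of Carathéodory's theorem for cones, and it needs only Gaussian elimination.

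Let $a_j$ and $b_j$ be the means of $\varphi_{N,j}$ on the positive and negative instances. Put $a=\sum_j\lambda_{N,j}a_j$ and $b=\sum_j\lambda_{N,j}b_j$. Since $w_i^\alpha\le w_i^\beta$ and all operations are monotone, the positive mean of $\psi(\cdot\,;\alpha)$ is at most $a$.

If $a=0$, then $\mathcal L(\psi)=+\infty$ and any symbolic network will do. If $a>0=b$, any copy with $a_j>0$ has loss $-\infty$.

Otherwise $\sum_j\lambda_{N,j}(a_jb-b_ja)=0$, so some $j$ with $(a_j,b_j)\ne(0,0)$ satisfies $a_jb\ge b_ja$. Then $a_j>0$ and

$$\mathcal L(\varphi_{N,j})\le\log(b/a)\le\mathcal L(\psi).$$

Take this copy as the output. ∎

## B PROOF OF THEOREM 4.3

The negative instance forces a perfect rule to write every possible value into $r$ registers, wait, and read the value back. Subrules that read different values cannot be shared during the wait.

### B.1 THE DATA

Fix integers $k,D\ge1$ and put $T=r(2k+1+D)$. The predicates are an $r$-ary predicate $E$ and five binary *moves* $W_0,W_1,I,R_0,R_1$. For a time $t\ge0$ and a bit $c$, define the *guard*

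$$\Gamma(t,c)=\begin{cases}\{W_c\}&t<r(k+1),\\ \{R_0,R_1\}&r(k+1+D)\le t<T,\\ \{I\}&\text{otherwise.}\end{cases}$$

**Positive part $A$** Its entities are pairs $(\tau,u)$, with a *clock* $\tau\in\mathbb Z_{2r+1}$ and a *content* $u\in\{0,1\}^k$. Moves lead from $(\tau,u)$ to $(\tau+r,u')$ as follows:

- $W_c$ holds if $u'=u_2\cdots u_kc$.
- $I$ holds if $u'=u$.
- $R_c$ holds if $u_1=c$ and $u'=u_2\cdots u_ku_1$.

The predicate $E$ holds on all tuples with clocks $\tau,\tau+1,\dots,\tau+r-1$. Every entity has exactly one successor along each guard.

**Negative part $B$** Its entities are *tokens* and *hubs*. A token is a pair $(t,c)$ with time $0\le t<T+r$ and bit $c$. A *window at time $t$* is a set of $r$ tokens with times $t,\dots,t+r-1$. Among tokens, each move holds exactly from time $t$ to time $t+r$, and $E$ holds exactly on windows listed by increasing time.

A hub is a function $\zeta:\{0,\dots,T+r-1\}\to\{0,1\}$. We take a family of hubs that realizes every prescription of at most $2r$ values. A random function meets a given prescription with probability at least $4^{-r}$, so $O_r(\log T)$ hubs suffice by a union bound.

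Every atom over $B$ with a hub among its arguments holds, with two exceptions:

- **(a)** $P((t,c),\zeta)$ fails if $P\in\Gamma(t,c)$ and $\zeta(t)=0$.
- **(b)** $E(y_1,\dots,y_{r-1},\zeta)$ fails if, for some $t\ge0$, each $y_i$ is a token at time $t+i$ and $\zeta(t)=1$.

The background structure $G$ is the disjoint union of $A$, $B$ and any number of isolated entities. The positive instance is $((0,0^k),\dots,(r-1,0^k))$ in $A$. The negative instance is $((0,0),\dots,(r-1,0))$ in $B$.

### B.2 THE SOFT NETWORK

One binary LP attends to both $R_0$ and $R_1$. It represents the guard $\{R_0,R_1\}$, and the other guards are predicates. Let $\psi^{(T+1)}=E$. For $t=T,\dots,0$, use three one-hot LPs to form

$$\psi^{(t)}(\mathbf x):=\bigwedge_{c\in\{0,1\}}\exists z:\ \Gamma(t,c)(x_1,z)\wedge E(x_2,\dots,x_r,z)\wedge\psi^{(t+1)}(x_2,\dots,x_r,z).$$

The network has $3T+4$ LPs and output $\psi^{(0)}$. By downward induction, $\psi^{(t)}$ is positive on every tuple of $A$ with consecutive clocks: take $z$ to be the successor of $x_1$.

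Also by downward induction, $\psi^{(t)}$ is zero on every window at time $t\le T$ listed by increasing time. Let $(t,c)$ be its oldest token and consider conjunct $c$. A hub $z$ fails by (a) or (b). A token $z$ must have time $t+r$. There is no such token if $t=T$, and otherwise $\psi^{(t+1)}$ is zero on the resulting window. Hence the network is perfect.

### B.3 SYMBOLIC NETWORKS

**Lemma B.1** (Hubs). *For every set $U$ of at most $r$ entities of $B$, there is a hub $\zeta$ such that all atoms over $U\cup\{\zeta\}$ involving $\zeta$ hold, with one exception. If $U$ is a window with oldest token $(t,c)$, the atoms $P((t,c),\zeta)$ with $P\in\Gamma(t,c)$ may fail.*

**Proof:** Prescribe $\zeta(t)=0$ whenever $U$ has tokens at all the times $t+1,\dots,t+r-1$. Prescribe $\zeta(t)=1$ at every other time of a token in $U$. These are at most $2r$ values. Exception (b) cannot occur. Exception (a) requires tokens in $U$ at all the times $t,\dots,t+r-1$. ∎

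Let $H$ be either $G$ or the direct product $G\times G$, in which an atom holds when it holds in both coordinates. An entity of $G\times G$ has the clock of its first coordinate, if that coordinate is in $A$.

Consider tuples $\mathbf a$ over $H$ and $\mathbf b$ over $B$ of equal length. The pair is *compatible* if every atom that holds on some positions of $\mathbf a$ holds on the same positions of $\mathbf b$. A classifier *separates* the pair if it holds at $\mathbf a$ in $H$ and fails at $\mathbf b$ in $G$.

Fix a symbolic network whose LPs have the form (1) and arity at most $r$.

**Lemma B.2** (Only windows are separated). *If $(\mathbf a,\mathbf b)$ is compatible and $\mathbf b$ does not list a window in any order, then no predicate or LP separates it.*

**Proof:** For predicates this is compatibility. We proceed by induction over the LPs. Suppose that $\varphi$ holds at $\mathbf a$ with witness $a'$, and take the hub $\zeta$ given by Lemma B.1 for the entries of $\mathbf b$. The extended pair $(\mathbf aa',\mathbf b\zeta)$ is compatible, and $\mathbf b\zeta$ contains no window. By induction, every conjunct of $\varphi$ holds on $\mathbf b\zeta$. ∎

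Call a pair *aligned* if $\mathbf b$ consists of tokens with distinct times in an interval of $r+1$ integers, and the clock of each $a_i$ equals the time of $b_i$ modulo $2r+1$. Aligned pairs are compatible. Indeed, time differences lie in $[-r,r]$, so a clock difference of $r$ or $1$ forces the same time difference.

**Lemma B.3** (Descent). *Suppose that an LP separates an aligned pair whose tokens form a window at time $t<T$. Let $(t,c)$ be the oldest token and $a$ its partner. For either bit $c'$, some earlier LP separates an aligned pair obtained by replacing $(t,c)$ with $(t+r,c')$, replacing $a$ with a $\Gamma(t,c)$-successor, and possibly permuting the positions.*

**Proof:** We use induction over the LPs. Let $a'$ be a witness for the LP at $\mathbf a$. If $a'$ is a $\Gamma(t,c)$-successor of $a$, extend $\mathbf b$ by $(t+r,c')$, which gives an aligned pair. Otherwise extend $\mathbf b$ by the hub from Lemma B.1. The only atoms involving this hub that may fail also fail on $(a,a')$. In both cases the extended pair is compatible.

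The LP fails at $\mathbf b$, so some conjunct separates its arguments. By compatibility this conjunct is an LP, and by Lemma B.2 its arguments in $B$ form a window. If this is the new window, we are done. If it is the old window, apply the induction hypothesis. ∎

Now suppose that the network is perfect. Its output separates the aligned pair formed by the two instances. Apply Lemma B.3 repeatedly with $H=G$.

Each residue class of times modulo $r$ acts as a register. The bits of the tokens at times $r,\dots,r(k+1)-1$ are ours to choose, and they are written into these registers. We can therefore give the registers any contents $\mathbf u\in(\{0,1\}^k)^r$ at time $r(k+1)$. The next $rD$ steps preserve these contents.

For $0\le i<D$, let $\varphi_{\mathbf u,i}$ be the LP reached at time $r(k+1+i)$, and record the order of the registers among its arguments. We claim that the LP and this order determine $(\mathbf u,i)$.

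Suppose that $(\mathbf u,i)$ and $(\mathbf u',i')$ give the same LP and order. The LP holds at both corresponding tuples of $A$. Being conjunctive, it holds at their coordinatewise pairing in $G\times G$. This paired tuple is aligned with the window reached for $(\mathbf u,i)$, where the LP fails.

Apply Lemma B.3 with $H=G\times G$ until time $T$. Every step uses the same move in both coordinates. In particular, each register undergoes $k$ steps along $R_0$ or $R_1$, which compare all its bits. Hence $\mathbf u=\mathbf u'$. For fixed $\mathbf u$ the descent visits strictly earlier LPs, so $i=i'$ as well.

The network therefore has at least $D2^{kr}/r!$ LPs.

**Parameters** Take the largest $k$ with $(2r+1)2^k\le n/2$, and let $D=\lfloor N/(16r)\rfloor$. For large $C$ we have $T\le N/8\le n/8$. For large $n$, there are then at most $n$ entities and at most $N$ LPs in the soft network. Pad with isolated entities and unused one-hot LPs. The lower bound is $\Omega_r(Nn^r)$. ∎

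## C PROOF OF THEOREM 4.4 AND COROLLARY 4.5

We construct a language $\mathcal C$ that has a small soft network and whose complement has a small automaton. A second automaton accepts exactly one word of $\mathcal C$, and this word is hard to compress.

### C.1 THE LANGUAGE

Let $k$ be large, $m=2^k$ and $0\le h\le4k^2$. Behrend's theorem gives a set $S\subseteq\{0,\dots,m/2-1\}$ with $|S|\ge m2^{-O(\sqrt k)}$ such that

$$a,b,v\in S\ \text{ and }\ a+b=2v\quad\Longrightarrow\quad a=b=v.\tag{5}$$

All these sums are less than $m$, so (5) also holds modulo $m$. Fix $v_0\in S$ and a permutation $\kappa$ of $S$ with a single cycle.

Each letter below acts as a partial function on a register in $\mathbb Z_m$. A *test* letter $\mathsf t_{i,c}$ is the identity on values whose $i$th bit is $c$, and is undefined elsewhere. An *add* letter $\mathsf a^\pm_{i,c}$ adds $\pm c2^i$.

**Wraps** For a language $Y$, define

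$$\langle Y\rangle^\pm=\{\mathsf t_{0,u_0}\cdots\mathsf t_{k-1,u_{k-1}}\ y\ \mathsf a^\pm_{k-1,u_{k-1}}\cdots\mathsf a^\pm_{0,u_0}\ :\ u\in\{0,1\}^k,\ y\in Y\}.$$

If a wrap is entered with value $x$, the tests force $u$ to spell $x$. The word $y$ then takes $x$ to some $x'$, and the wrap is left with value $x'\pm x$.

**Recursion** For an index $\rho\in\{0,1\}^h$, let $Z^\rho_0$ consist of all words

$$\iota_{1,\rho_1}\cdots\iota_{h,\rho_h}\ \mathsf t_{0,u_0}\cdots\mathsf t_{k-1,u_{k-1}}\ \mathsf a^+_{0,y_0}\cdots\mathsf a^+_{k-1,y_{k-1}},\qquad u,y\in\{0,1\}^k.$$

The letters $\iota_{i,c}$ act as the identity. For $1\le j\le2k$, put

$$Z^\rho_j=\Big\langle\ \langle d_jZ^\rho_{j-1}e_j\rangle^+\ \langle d'_jZ^\rho_{j-1}e'_j\rangle^+\ \Big\rangle^-f_j.\tag{6}$$

Each of the $6k$ wraps in (6) uses its own copies of the test and add letters, distinct from those of $Z_0^\rho$. The same letters are used for all $\rho$.

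Let $\pi_j$ be the identity on $S$ for $j\le k$, and $\kappa^{2^{j-k-1}}$ for $j>k$. For $x\in\mathbb Z_m$ and $v\in S$, the other letters act by

$$d_j:x\mapsto2x,\quad d'_j:x\mapsto2x+1,\quad e_j:v\mapsto v,\quad e'_j:\pi_j(v)\mapsto v,\quad f_j:2v\mapsto v.$$

The last three are undefined on all other values.

**Lemma C.1** (Forced midpoints). *For every $x\in\mathbb Z_m$ and $v\in S$, exactly one word $z^\rho_j(x,v)\in Z^\rho_j$ takes $x$ to $v$. The word $z^\rho_{2k}(x,v)$ contains $z^\rho_0(x',v')$ as a substring for every $x'\in\mathbb Z_m$ and $v'\in S$.*

**Proof:** For $j=0$, the bits $u$ and $y$ must spell $x$ and $v-x$.

For $j\ge1$, let $a,b\in S$ be the values just after $e_j$ and $e'_j$. The first inner wrap takes $x$ to $x+a$, and the second takes $x+a$ to $x+a+b$. The outer wrap subtracts $x$, so $f_j$ requires $a+b=2v$. By (5), $a=b=v$. The two inner words must therefore be

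$$z^\rho_{j-1}(2x,\ v)\qquad\text{and}\qquad z^\rho_{j-1}(2x+2v+1,\ \pi_j(v)).\tag{7}$$

These words do give a valid run, and the bits of the wraps are forced. This proves the first claim.

Now descend through (7). The choices at levels $2k,\dots,k+1$ change $v$ to $\kappa^i(v)$ for any desired $0\le i<2^k$, so we can reach any $v'\in S$.

At levels $k,\dots,1$ the second argument stays equal to $v'$. Let $c_j=1$ if we choose the second word at level $j$, and $c_j=0$ otherwise. The first argument ends as

$$(2v'+1)\textstyle\sum_{j=1}^kc_j2^{j-1}\pmod{2^k}.$$

Since $2v'+1$ is odd, this takes every value in $\mathbb Z_m$. ∎

Finally we concatenate over all indices. Put $\mathcal C^\rho=Z^\rho_{2k}$ for $|\rho|=h$. For $|\rho|=i-1<h$, put

$$\mathcal C^\rho=g_i\ \mathcal C^{\rho0}\ g'_i\ \mathcal C^{\rho1}\ g''_i.$$

The three new letters fix $v_0$ and are undefined elsewhere. Let $\mathcal C$ be the language for the empty index.

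There are $O(k^2)$ letters. Encode them by distinct words over $\{P_0,P_1\}$ of a common length $\ell_0=O(\log k)$, using the shortest possible length. Write $\overline{\mathcal C}$ for the encoded language.

Let $\mathcal M_1$ be the deterministic automaton that decodes letters and applies them to the register, starting and accepting at $v_0$. It has $O(mk^2)$ states. By Lemma C.1, it accepts exactly one word $w^*\in\overline{\mathcal C}$.

### C.2 SIZE BOUNDS

**Lemma C.2** (The word is hard to compress). *A symbolic chain network that spells $w^*$ has at least $2^hm|S|/k^{O(1)}$ LPs.*

**Proof:** The words $z^\rho_0(x,v)$ are distinct for distinct $(\rho,x,v)$. Hence $w^*$ has at least $2^hm|S|$ distinct substrings of length $L=(h+2k)\ell_0$.

For an occurrence of such a substring, consider the lowest node of the unfolded network that contains it. The occurrence crosses the boundary between that node's two slots. The substring is thus determined by an LP and one of fewer than $L$ offsets. ∎

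**Lemma C.3** (The soft network). *Some chain LP-layer with $O(2^hk^2)$ LPs is positive at $(x,y)$ exactly when a word of $\overline{\mathcal C}$ labels a walk from $x$ to $y$. Its attention vectors have at most two nonzero entries.*

**Proof:** Associate with a slot the union of the languages to which it gives positive weight, and with an LP the concatenation of its two slots. By induction, an LP is positive exactly when a word of its language labels a walk.

The codewords and their prefixes take $O(k^2)$ LPs. A choice between two letters is made within a slot, so $Z^\rho_0$ takes $O(h+k)$ LPs. One digit of a wrap replaces $Y$ with $\mathsf t_{i,0}Y\mathsf a^\pm_{i,0}\cup\mathsf t_{i,1}Y\mathsf a^\pm_{i,1}$. This takes four LPs, with the union formed in the slots that read it.

Each level of (6) therefore takes $O(k)$ LPs for each $\rho$. The final concatenations take $O(2^h)$ LPs. ∎

**Lemma C.4** (The complement). *Some nondeterministic automaton $\mathcal M_2$ with $k^{O(1)}$ states accepts exactly the binary words outside $\overline{\mathcal C}$.*

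**Proof:** A *symbol* is a letter with its bit, if any, erased. Give level $j$ to the symbols introduced in $Z^\rho_j$, and level $2k+h+1-i$ to $g_i,g'_i,g''_i$. Let $J=2k+h$.

All words of $\mathcal C$ have the same symbol sequence $\sigma_J$. Here $\sigma_0$ consists of level-0 symbols and

$$\sigma_j=\lambda_j\,\sigma_{j-1}\,\mu_j\,\sigma_{j-1}\,\nu_j,$$

where $\lambda_j,\mu_j,\nu_j$ are nonempty words of level-$j$ symbols. Put $\theta_0=\sigma_0$ and $\theta_j=\lambda_j\mu_j\nu_j$. We claim that a word is in $\mathcal C$ exactly when it satisfies these conditions:

1. Its level-$J$ symbols spell $\theta_J$. For each $1\le j\le J$, its symbols of levels $j-1$ and $j$ spell a word of $(\lambda_j\theta_{j-1}\mu_j\theta_{j-1}\nu_j)^*$.
2. Each add letter of a wrap carries the same bit as the most recent test letter of that wrap and digit.
3. Each $\iota_i$ carries bit 0 if the most recent of $g_i,g'_i$ is $g_i$, and bit 1 otherwise.

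The sequence $\sigma_J$ satisfies condition 1, and downward induction shows that no other sequence does. Suppose that the symbols of levels at least $j$ are as in $\sigma_J$. Condition 1 places one copy of $\theta_{j-1}$ in each gap between $\lambda_j$ and $\mu_j$, one in each gap between $\mu_j$ and $\nu_j$, and none elsewhere. These gaps contain no symbol of a higher level, so the placement is unique.

No wrap is nested within itself. Given the sequence $\sigma_J$, conditions 2 and 3 are therefore exactly the constraints on bits in the definition of $\mathcal C$. This proves the claim.

The conditions split into $O(k^2)$ checks: one for each level, each digit of a wrap, and each index bit. Each check is performed on the encoded word by a complete deterministic automaton with $k^{O(1)}$ states, which also rejects invalid encodings. Let $\mathcal M_2$ be the disjoint union of their complements. ∎

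### C.3 THE KNOWLEDGE GRAPH

For an automaton $\mathcal M$, form a graph $G(\mathcal M)$ from its transition graph by adding four vertices $s,t,\bot,\top$. For each transition $p\to q$, add an edge $s\to q$ with the same label if $p$ is initial, and an edge $p\to t$ with that label if $q$ is accepting. For both predicates and every vertex $v$, including the new ones, add edges $\bot\to v$ and $v\to\top$.

Consider a chain rule of length at least two, evaluated at $(s,t)$.

- If it uses only $P_0,P_1$, it holds exactly when $\mathcal M$ accepts its word. A forward walk from $s$ cannot reach $\bot$ or leave $\top$.
- If it uses only inverses, it fails, because there is no forward walk from $t$ to $s$.
- If it uses both kinds, it holds. Suppose that the last letter is forward. Move to $\top$ and stay there during any initial forward letters. Move to $\bot$ at the first inverse letter, stay there, and move to $t$ at the last letter. The other case is symmetric.

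Let $G^+=G(\mathcal M_1\sqcup\mathcal M_2)$, and let $M$ be its number of vertices. Let $G^-$ be the *$M$-fold blow-up* of $G(\mathcal M_2)$, in which each vertex has $M$ copies and each edge joins all copies of its endpoints.

The data are the disjoint union of $G^+$ and $G^-$. The positive instance is $(s,t)$ in $G^+$, and the negative instance is one copy of $(s,t)$ in $G^-$.

The network of Lemma C.3 is perfect, since $\mathcal M_1$ accepts $w^*$ and $\mathcal M_2$ accepts no word of $\overline{\mathcal C}$.

The only word accepted by $\mathcal M_1$ and not by $\mathcal M_2$ is $w^*$. By the three cases above, every other chain rule has the same truth value on both instances. If such a rule is false, its loss is $+\infty$. If it is true and has length $\ell$, it has at most $M^{\ell-1}$ walks at the positive instance and at least $M^{\ell-1}$ at the negative one. Its loss is then at least 0.

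**Parameters** For absolute constants $c_0,c_1\ge1$, the construction has at most $2^kk^{c_0}$ entities and $c_12^hk^2$ soft LPs. Take the largest $k$ with $2^kk^{c_0}\le n$, and then the largest $h$ with $c_12^hk^2\le N$.

For large $n$ we have $\frac12\log n\le k\le\log n$. If $C\ge c_1$, the assumed range of $N$ gives $0\le h\le\log^2n\le4k^2$. Pad with isolated entities and unused LPs.

Now $m\ge n/(\log n)^{O(1)}$ and $2^h\ge N/O(\log^2n)$. By Lemma C.2, spelling $w^*$ takes at least $Nn^22^{-O(\sqrt{\log n})}$ LPs. This proves Theorem 4.4.

For Corollary 4.5, use $\mathcal M_1$ and read the network of Lemma C.3 as a grammar with at most four productions per LP. A straight-line program, once its right-hand sides are split into pairs, is a symbolic chain network. Hence Lemma C.2 applies. ∎

## D DISCUSSION OF ASSUMPTIONS

**Finite loss** The sparsity theorem of the DLP paper assumes that both means in (2) are positive. The gap for chain rules persists under this assumption.

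Fix $\alpha\ge\beta\ge1$. Replace $G^+$ by its $b$-fold blow-up, where $b=\lceil2\cdot4^\alpha\rceil$, and let $M$ be its new size. Let $G^-$ be the $2M$-fold blow-up of $G(\mathcal M_2)$. Add a second negative instance $(z,z)$, where $z$ is a new entity with loops for both predicates and no other edges. The number of entities grows by a constant factor, and the negative mean is now positive for all parameters.

Every rule other than $w^*$ still has loss at least 0, because its count in $G^-$ is at least twice its count in $G^+$.

Give the soft network uniform weights on its supports, and let $\ell=|w^*|$. A derivation of $w^*$ passes through $2(\ell-1)$ slots, so the positive mean is at least $(b/4^\alpha)^{\ell-1}\ge2^{\ell-1}$. The value at $(z,z)$ is at most 1, since $\sum_iw_i^\beta\le1$. The negative mean is therefore at most $1/2$, and the soft loss is finite and at most $-\ell$.

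**Scope** The lower bounds concern one-hot networks, which are what DLP extracts. They do not apply to a rule language that can keep both sides of a disjunction inside a shared subrule. They are worst-case statements, and we do not claim that gradient descent reaches the soft networks constructed here. Theorem 4.2 preserves the loss on the given data and makes no claim about other data.
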